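\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{On the convergence of computational methods for online\\ bin stretching with an unbounded number of bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Game searches for online bin stretching are known to converge when the number $m$ of bins is fixed, but a search gives no information on other values of $m$. This paper presents finite linear programs whose values are lower bounds for all large $m$, and identifies their limit. It is the optimal stretching factor with a constant number of spare bins. It is also the optimal stretching factor with exactly $m$ bins when a constant volume may be moved at the end. In both cases, replacing the constant by $o(m)$ gains nothing. The result on spare bins extends to classical online makespan minimization. With $\mu m$ bins, the programs give converging lower and upper bounds for all but countably many $\mu>1$. The existence of a limit without spare bins or migration is not settled.
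\end{abstract}

\section{Online bin stretching and computational methods for many bins}

In online bin stretching \cite{AR}, items arrive one at a time, with the promise that they fit into $m$ bins of size $1$. Each item is assigned on arrival to one of $m$ bins. The \emph{stretching factor} of an algorithm is the supremum of the loads it produces. Let $v(n,m)$ be the infimum of this factor over deterministic algorithms that have $n\ge m$ bins, under the same promise. The usual optimum is $v_m=v(m,m)$.

For $3\le m\le 8$, most of the best bounds on $v_m$ come from searches in finite games \cite{GBK,BS,LRCB,Lie}. Lhomme, Catusse and Brauner \cite{LCB} proved that, for each fixed $m$, these searches converge to $v_m$. For large $m$, the published bounds are $4/3$ from below \cite{AR} and $139/93$ from above \cite{BLSSS}, both obtained by hand. The searches do not apply there, since each value of $m$ requires its own game. The competitive-ratio approximation schemes for makespan minimization \cite{MW}, which follow \cite{GMMW}, also take the number of machines as given.

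Two questions follow. Is there a single constant that describes the problem with many bins? Do finite computations converge to it? We answer both positively under the usual convention of bin packing, which disregards an additive constant number of bins.

Several ingredients have precedents. The linear program below is the configuration program of Gilmore and Gomory \cite{GG} on a tree of inputs. Such programs and their dual weights give lower bounds for online bin packing on particular inputs \cite{vV,BBDEL,KM}. Our point is the converse: on the full tree, the program loses only a constant number of bins. The rounding uses a rule of chairman assignment type \cite{Tij}. The reduction to inputs of bounded length is in the spirit of \cite{CYZ}, and the treatment of small items follows the catching-up idea of \cite{LCB}. A limit as $m\to\infty$ was recently shown to exist for the early work objective \cite{EW}. That objective is a sum over the machines, so a few misplaced jobs are negligible. This is not true of the largest load.

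\subsection{Computational method for lower bounds}

Fix positive integers $g$, $t$ and $p$. Let $T$ be the set of nonempty sequences with terms in $\{1,\dots,g\}$ that fit into $p$ bins of size $g$. For $u\in T$, let $s(u)$ be the last term of $u$. A \emph{policy} is a map $\pi:T\to\mathbb N$ such that
\[
\sum_{u'\text{ prefix of }u}\pi(u')\,s(u')\le t\qquad\text{for all }u\in T .
\]
A policy describes the behavior of one bin of size $t$ on all inputs: after the sequence $u$, the bin takes $\pi(u)$ copies of the last item. Define
\[
N^*(g,t,p)=\min\Big\{\sum_\pi \xi_\pi \;:\; \xi\ge0,\ \ \sum_\pi \xi_\pi\,\pi(u)=1\ \text{ for all }u\in T\Big\},
\]
with value $+\infty$ when $t<g$. We call $\xi_\pi$ the \emph{mass} of $\pi$. The method returns
\[
\lambda_{g,p}=\min\{t/g \;:\; N^*(g,t,p)\le p\}.
\]
Placing each item into the least loaded of $p$ bins shows that $\lambda_{g,p}\le 2$.

By duality, $N^*>p$ holds exactly when there are weights on $T$, of total greater than $p$, of which no policy collects more than $1$. For example, take $g=t=p=3$. Consider three items of size $1$, followed either by two items of size $3$ or by three items of size $2$. Give weight $2/3$ to these items of size $2$, and weight $1/3$ to these items of size $1$ or $3$. A policy that takes $0,1,2,3$ items of size $1$ collects at most $1,1,2/3,1$ respectively. The total weight is $11/3>3$, so
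\begin{equation}\label{eq:43}
\lambda_{3,3}\ge 4/3 .
\end{equation}
This is the lower bound of \cite{AR}, written with weights.

\subsection{Computational method for upper bounds}

A feasible solution $\xi$ is a fractional online algorithm. Lemma~\ref{lem:finite} rounds it to a deterministic algorithm with $gt^2$ additional bins, and extends that algorithm from $p$ to any $m$. Lemma~\ref{lem:real} extends it to real item sizes. The upper bounds obtained in this way concern algorithms that have somewhat more than $m$ bins.

\section{Convergence}

Define
\[
v^\infty=\sup_{g,p}\lambda_{g,p}\in[4/3,\,2].
\]

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$.
\begin{enumerate}
\item There is $K=O(\varepsilon^{-6})$ such that, for every $m$, some algorithm with $m+K$ bins has stretching factor at most $v^\infty+\varepsilon$.
\item There is $\delta>0$ such that $v(\lfloor(1+\delta)m\rfloor,m)\ge v^\infty-\varepsilon$ for all large $m$.
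\end{enumerate}
Moreover, the lower bound method converges: $\lim_{g\to\infty}\lambda_{g,g^4}=v^\infty$.
\end{theorem}

\noindent\textit{Idea of the proof:} An algorithm for many bins, when given many copies of each item, yields a fractional algorithm for few bins. Conversely, a fractional algorithm moves mass from one load to another. There are boundedly many kinds of moves, and a deterministic algorithm can follow the total of each kind within a constant. When it needs a load that none of its bins has, it uses an empty bin in its place. Conservation of mass shows that this happens a bounded number of times, whatever the length of the input.

\medskip
\noindent\textbf{Definitions and notations:}
\begin{itemize}
\item $N(g,t,m)$ is the least number of bins of size $t$ with which a deterministic online algorithm packs every sequence over $\{1,\dots,g\}$ that fits into $m$ bins of size $g$.
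\item For $g\ge3$, let $q_g=\lfloor\sqrt{g+1}\rfloor-1$ and $\varepsilon_g=17/q_g=O(1/\sqrt g)$.
\end{itemize}

\begin{lemma}\label{lem:finite}
For $t\ge g$ and all $m,p\ge 1$,
\begin{align}
N(g,t,m)&\ge \lfloor m/p\rfloor\,N^*(g,t,p),\label{eq:down}\\
N(g,t,p)&\le N^*(g,t,p)+gt^2,\label{eq:round}\\
N(g,t,m)&\le \lceil m/(p-g)\rceil\,N(g,t,p)\qquad\text{if }p>g.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
\emph{Inequality \eqref{eq:down}.} Let $B=\lfloor m/p\rfloor$, which we may assume positive, and take an algorithm with $N(g,t,m)$ bins. For $u\in T$, run it on the sequence obtained by repeating each item of $u$ consecutively $B$ times. This sequence fits into $Bp\le m$ bins. Let $\pi_j(u)$ be the number of copies of the last item that go to bin $j$. Since the algorithm is online, each $\pi_j$ is a policy, and $\sum_j\pi_j(u)=B$. Giving mass $1/B$ to each $\pi_j$ yields a feasible solution.

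\smallskip
\emph{Inequality \eqref{eq:round}.} Fix an optimal solution $\xi$. Along the input, each policy takes its copies one at a time, and so has a current load. For $1\le s\le g$ and $0\le L\le t-s$, let $y_{s,L}$ be the total mass that has so far taken a copy of size $s$ while at load $L$. Terms with other indices are zero. Then $\sum_Ly_{s,L}$ is the number of items of size $s$ received. The mass whose current load is $L\ge1$ equals
\begin{equation}\label{eq:mass}
a_L=\sum_s y_{s,L-s}-\sum_s y_{s,L}\ge0 .
\end{equation}

The algorithm keeps integer counters $z_{s,L}$, initially zero. Each bin has a \emph{label}, initially zero, which bounds its load from above. On an item of size $s$, the algorithm does the following.
\begin{itemize}
\item It updates $y$, chooses $L$ with $z_{s,L}<y_{s,L}$, and adds $1$ to $z_{s,L}$.
\item It takes a bin of label $L$. If there is none, it \emph{borrows} a bin of label $0$ and relabels it $L$.
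\item It places the item into that bin, whose label becomes $L+s\le t$.
\end{itemize}
A suitable $L$ exists because $\sum_L(y_{s,L}-z_{s,L})=1$ at the time of the choice. After each step, the differences $z_{s,L}-y_{s,L}$ for a given $s$ are smaller than $1$ and sum to zero, and there are at most $t$ of them. Hence
\begin{equation}\label{eq:error}
-(t-1)\le z_{s,L}-y_{s,L}<1,\qquad \sum_L|z_{s,L}-y_{s,L}|\le 2t .
\end{equation}

Suppose that empty bins are unlimited, and count those used. Steps with $L=0$ open $\sum_sz_{s,0}\le N^*+g$ bins, since each policy leaves load $0$ at most once. Now let $1\le L\le t-1$. At the end of the last step that borrows a bin for label $L$, no bin has label $L$. By \eqref{eq:mass} and \eqref{eq:error} at that time, the number of bins borrowed for this label is
\[
\sum_sz_{s,L}-\sum_sz_{s,L-s}\le -a_L+g+g(t-1)\le gt .
\]
The total is at most $N^*+g+(t-1)gt\le N^*+gt^2$.

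\smallskip
\emph{Inequality \eqref{eq:up}.} Let $B=\lceil m/(p-g)\rceil$. Take an algorithm $A$ with $N(g,t,p)$ bins, and associate $B$ real bins with each of them. An item of size $s$ goes into a free slot of size $s$. If there is none, we first give an item of size $s$ to $A$, and create one such slot in each of the $B$ real bins associated with its answer.

If $x_s$ items of size $s$ have arrived, then $A$ has received $\lceil x_s/B\rceil$ of them. It remains to check that this input is valid. The vector $x/B$ is a nonnegative combination of contents of bins of size $g$, with coefficients summing to at most $m/B\le p-g$. A basic solution minimizing this sum has at most $g$ nonzero coefficients. Rounding them up gives at most $p$ bins, which hold at least $\lceil x_s/B\rceil$ items of each size $s$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $g\ge3$ and $t\le2g$. If $N(g,t,m)\le n$, then some algorithm with $n$ bins has stretching factor at most $t/g+\varepsilon_g$ on real items that fit into $m$ unit bins.
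\end{lemma}

\begin{proof}
Write $q=q_g$, so that $q^2+2q\le g\le(q+2)^2$, and multiply all sizes by $q^2$. An item larger than $q$ is rounded up to an integer and placed by the algorithm for integer sizes.

The other items are \emph{small}, and are represented by \emph{tokens} of size $q$. A bin has a \emph{deficit} if its small items have smaller total size than its tokens. A small item goes into a bin with a deficit. If there is none, a token is first given to the integer algorithm. In every bin, the small items exceed the tokens by less than $q$, so the new token creates a deficit. All loads are thus at most $t+q$.

To check that the integer input is valid, start from a packing of the real items into $m$ bins of size $q^2$. Each bin holds fewer than $q$ large items, so rounding adds at most $q$ to it. Assign the tokens, in order of creation, to bins of this packing that have a deficit. Such a bin always exists, because the earlier tokens have smaller total size than the small items. Then remove the small items. Every load is at most $q^2+2q\le g$.

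The stretching factor is at most
\[
\frac{t+q}{q^2}\le\frac tg\Big(1+\frac2q\Big)^2+\frac1q\le\frac tg+\frac{17}q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply \eqref{eq:round} with $p=m$ and $t=g\lambda_{g,m}\le 2g$, and then Lemma~\ref{lem:real}. This gives an algorithm showing that
\begin{equation}\label{eq:key}
v(m+4g^3,m)\le\lambda_{g,m}+\varepsilon_g\le v^\infty+\varepsilon_g .
\end{equation}
Choosing $g=O(\varepsilon^{-2})$ proves the first statement.

For the second, choose $g,p$ with $\lambda_{g,p}\ge\max(4/3,\,v^\infty-\varepsilon)$, and let $t=g\lambda_{g,p}-1\ge g$. Then $N^*(g,t,p)=(1+2\delta)p$ for some $\delta>0$. By \eqref{eq:down}, $N(g,t,m)>(1+\delta)m$ for all large $m$. Any algorithm with $\lfloor(1+\delta)m\rfloor$ bins therefore has factor at least $(t+1)/g=\lambda_{g,p}$.

Finally, \eqref{eq:key} with $m=g^4$ gives $\lambda_{g,g^4}\ge v(g^4+4g^3,g^4)-\varepsilon_g$. By the second statement, the right-hand side has lower limit at least $v^\infty$.
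\end{proof}

\begin{corollary}\label{cor:limit}
If $k_m\to\infty$ and $k_m=o(m)$, then $v(m+k_m,m)\to v^\infty$. Moreover, for every $\varepsilon>0$ there are $K$ and $m_0$ such that
\[
v(n+K,n)\le v_m+\varepsilon\qquad\text{for all }n\ge1\text{ and }m\ge m_0 .
\]
\end{corollary}

The second statement is an approximate monotonicity in the number of bins. A lower bound that withstands $K$ spare bins for a single value of $n$ holds, up to $\varepsilon$, for the usual problem with any large number of bins.

When the number of bins is a fixed multiple of $m$, the same programs give bounds on both sides. For $\mu\ge1$, let
\[
\lambda_g(\mu)=\min\{t/g:\ N^*(g,t,g^4)\le\mu g^4\},
\]
and let $F^-(\mu)$ and $F^+(\mu)$ be the lower and upper limits of $v(\lfloor\mu m\rfloor,m)$ as $m\to\infty$.

\begin{theorem}\label{thm:two}
Let $\mu>1$, and let $g$ be large enough that $\mu_g=\mu(1-6/g)\ge1$. Then
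\begin{equation}\label{eq:two}
\lambda_g(\mu)\le F^-(\mu)\le F^+(\mu)\le\lambda_g(\mu_g)+\varepsilon_g .
\end{equation}
For all but countably many $\mu>1$, the two outer terms have the same limit as $g\to\infty$. For these $\mu$, the limit of $v(\lfloor\mu m\rfloor,m)$ exists, and the two methods enclose it to any precision.
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:down} as above. For the last, take $t=g\lambda_g(\mu_g)$. By \eqref{eq:round} and \eqref{eq:up},
\[
N(g,t,m)\le\Big\lceil\frac m{g^4-g}\Big\rceil(\mu_gg^4+4g^3).
\]
Since $\mu_gg^4+4g^3\le\mu(g^4-2g^3)<\mu(g^4-g)$, this is at most $\lfloor\mu m\rfloor$ for large $m$, and Lemma~\ref{lem:real} applies.

The function $F^-$ is nonincreasing, so it has at most countably many discontinuities. Let $\mu$ be a point of continuity. The upper bound in \eqref{eq:two} is at most $F^-(\mu_g)+\varepsilon_g$, which tends to $F^-(\mu)$. For any $\mu'>\mu$ and large $g$, we have $\mu'(1-6/g)\ge\mu$, so \eqref{eq:two} at $\mu'$ gives $\lambda_g(\mu)\ge F^-(\mu')-\varepsilon_g$. Let $g$ tend to infinity, and then $\mu'$ tend to $\mu$.
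\end{proof}

The constant $v^\infty$ also has a meaning with exactly $m$ bins. Migration in online scheduling is studied, for instance, in \cite{AH}. Here, let $v^{\mathrm{mig}}(m,C)$ be the optimal stretching factor with $m$ bins when items of total size at most $C$ may be moved after the last arrival. Loads are measured after these moves.

\begin{theorem}\label{thm:mig}
For every $\varepsilon>0$ there is $C$ such that $v^{\mathrm{mig}}(m,C)\le v^\infty+\varepsilon$ for all $m$. If $C_m=o(m)$, then $\liminf_m v^{\mathrm{mig}}(m,C_m)\ge v^\infty$.
\end{theorem}

\begin{proof}
Assume $\varepsilon\le1$. Simulate the algorithm of Theorem~\ref{thm:main} with $m+K$ bins, whose loads are at most $v^\infty+\varepsilon\le3$. The items of the $K$ spare bins are stored anywhere in the meantime. At the end, we save $K$ bins by repacking a bounded number of bins.

Give weight $2$ to items larger than $2/3$, weight $1$ to items in $(1/3,2/3]$, and weight $0$ to the others. A unit bin holds weight at most $2$. Let $\eta=\varepsilon/(K+1)$. For a simulated bin $j$, let $w_j$ be its weight, and let $r_j$ be its load rounded down to a multiple of $\eta$. Call a set $J$ of simulated bins \emph{good} if
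\[
|J|\ge K+1,\qquad\sum_{j\in J}w_j\le2(|J|-K),\qquad\sum_{j\in J}r_j\le|J|-K .
\]
The set of all $m+K$ bins is good. The pair $(w_j,r_j)$ takes finitely many values, and goodness depends only on the vector that counts the bins of $J$ with each value. By Dickson's lemma, any subset of $\mathbb N^d$ has finitely many minimal elements for the coordinatewise order. Hence every good set contains a good set $J$ with $|J|\le C_0$, where $C_0$ depends only on $\varepsilon$.

Let $n=|J|-K\ge1$. The items of $J$ have weight at most $2n$, and total size at most $n+\eta(n+K)\le(1+\varepsilon)n$. Pack the items of weight $2$ alone and those of weight $1$ in pairs. This uses at most $n$ bins, with loads at most $4/3$. Put each remaining item into the least loaded of the $n$ bins. By \eqref{eq:43}, all loads are then at most $4/3+\varepsilon\le v^\infty+\varepsilon$. Together with the bins outside $J$, this is a packing into $m$ bins. Reaching it moves a total size of at most $3(C_0+K)$.

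Conversely, consider an algorithm with factor $\alpha$ and migration $C_m$. Before the moves, its loads $\ell_j$ satisfy $\sum_j\max(\ell_j-\alpha,0)\le C_m$. Simulate it without the moves, and divert each item after whose placement the simulated load of its bin exceeds $\alpha+\varepsilon$. At most $C_m/\varepsilon$ bins have diverted items, and such a bin $j$ contributes total size at most $\ell_j-\alpha+1$. Next Fit packs the diverted items online into at most $2C_m(1+1/\varepsilon)+1=o(m)$ unit bins. This gives factor $\alpha+\varepsilon$ with $o(m)$ spare bins, and Theorem~\ref{thm:main} concludes.
\end{proof}

Knowledge of the optimum is not needed for a limit to exist. In classical online makespan minimization \cite{Gr}, jobs of arbitrary sizes arrive with no promise. For $n\ge m$, let $c(n,m)\le2$ be the optimal deterministic competitive ratio on $n$ machines, measured against the optimal makespan on $m$ machines. Define
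\[
c^\infty=\sup_{\delta>0}\ \liminf_{m\to\infty}\ c(\lfloor(1+\delta)m\rfloor,m).
\]

\begin{theorem}\label{thm:graham}
For every $\varepsilon>0$ there is $K$ such that $c(m+K,m)\le c^\infty+\varepsilon$ for all $m$. Consequently, $c(m+k_m,m)\to c^\infty$ whenever $k_m\to\infty$ and $k_m=o(m)$.
\end{theorem}

\noindent\textit{Idea of the proof:} The optimum now passes through unboundedly many scales, and the rounding borrows machines at each of them. However, a label becomes zero after a bounded number of doublings of the optimum, so old errors disappear and their machines are recovered.

\begin{proof}
Fix an integer $q\ge4$. Let $g=q^2$, $t=6q^2$, $h=\lfloor\log_2t\rfloor+1$ and $K=8h^2gt^2+2$. Given $m$, use the definition of $c^\infty$ with $\delta=1/(2m)$. There are arbitrarily large $P$ for which some algorithm $A$ on $M=\lfloor(1+\delta)P\rfloor$ machines has ratio at most $\rho=c^\infty+1/q\le3$ against $P$ machines. Let $B=\lfloor P/m\rfloor$, with $P$ so large that $M/B\le m+1$.

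\emph{Rounding the jobs.} Let $\OPT$ be the optimal makespan on $m$ machines of the jobs received, the current one included. Let $U$ be the least integer power of two that is at least $\OPT$, and let $u=U/q^2$. An \emph{epoch} is a maximal period during which $U$ is constant. A job larger than $U/q$ is rounded up to a multiple of $u$. Smaller jobs are represented by tokens of size $U/q$, as in Lemma~\ref{lem:real}. Token sizes never decrease, so the arguments of that lemma still apply. On each machine, the small jobs exceed the tokens by less than $U/q$. The rounded jobs and tokens have a schedule on $m$ machines with makespan at most
\[
(1+1/q)\OPT+U/q\le(1+3/q)\OPT .
\]

Give $B$ copies of each rounded job or token to $A$. As $Bm\le P$, the loads of $A$ are at most $\rho(1+3/q)\OPT\le6U$. A machine of $A$ with load $\ell$ gets mass $1/B$ and label $\lfloor\ell/u\rfloor\le t$.

\emph{The algorithm.} Within an epoch, measure sizes in units of $u$ and apply the rule from the proof of \eqref{eq:round}. Here $y_{s,L}$ is $1/B$ times the number of copies of size $s$ that $A$ has placed, during the epoch, on a machine of label $L$. When $U$ is multiplied by $2^k$, reset $y$ and $z$, and replace every label $L$ by $\lfloor L/2^k\rfloor$. This keeps the labels of $A$ correct. It also preserves the property that a real machine of label $L$ has rounded load less than $(L+1)u$.

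A real machine receives a rounded job or token only by making a move that some machine of $A$ has made in the same epoch. Its true load is therefore at most
\[
\rho(1+3/q)\OPT+u+U/q\le\big(\rho(1+3/q)+3/q\big)\OPT .
\]
For large $q$, this is at most $(c^\infty+\varepsilon)\OPT$.

\emph{The number of machines.} It remains to show that a machine of label $0$ is always available. For $L\ge1$, let $d_L$ be the number of real machines of label $L$, minus the mass of the machines of $A$ with that label. Since the start of the current epoch, the vector $d$ has changed by $e+b$. Here $b\ge0$ counts the machines borrowed for each label, and
\[
e_L=\sum_s(z-y)_{s,L-s}-\sum_s(z-y)_{s,L}.
\]
By \eqref{eq:error}, $\|e\|_1\le4gt$.

A change of epoch acts linearly on $d$: it merges coordinates, and deletes those whose label becomes $0$. This preserves nonnegativity and does not increase the $\ell_1$ norm. After $h$ changes, every coordinate has been deleted. So only the last $h$ epochs, the current one included, contribute to $d$. We may write $d=E+b'+b$, where $\|E\|_1\le4hgt$ and $b'\ge0$ comes from borrowings in earlier epochs.

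At the end of a step that borrows a machine for label $L$, no real machine has label $L$. Then $d_L\le0$, and so $b_L\le4hgt$. Each epoch thus borrows at most $4hgt^2$ machines, and after every step
\[
\sum_{L\ge1}d_L\le4hgt+4h^2gt^2\le K-2 .
\]
At most $M/B+K-2\le m+K-1$ real machines have a positive label, as required. The statement on limits now follows from the definition of $c^\infty$.
\end{proof}

\noindent\textbf{Remark:} for the usual problem, these results give $\liminf_m v_m\ge v^\infty$. They do not show that $v_m$ converges, and they give no rate for the convergence of $\lambda_{g,g^4}$. Without spare bins, the algorithm faces constraints that the linear program does not see. For example, with factor $\alpha<3/2$, two initial items with sizes in $(\alpha-1,1/2]$ must share a bin, since $m-1$ items of size $1$ could follow. A fractional algorithm may instead pair each size with itself. The next proposition shows that no argument valid for every set of item sizes can remove the additive term in \eqref{eq:round}, or make it an absolute constant.

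\begin{proposition}
For every $K$ there is a finite set of item sizes with the following properties. On inputs with these sizes, stretching factor $1$ is achievable with $m+6K+13$ bins for every $m$. It is not achievable with $m+K$ bins when $m$ is large.
\end{proposition}

\begin{proof}
Let $J=6K+13$. Take the size $1$ and the sizes $1/j$ for $J$ distinct primes $j\ge2J$. Let $G$ be the product of these primes. Packing each size separately leaves at most $J$ bins partly filled, which proves the first claim.

Suppose that $m+K$ bins suffice. Send $R\le m$ rounds, each consisting of one item of every size $1/j$. After any round, the items fit offline with total unused space at most $2$. Indeed, form full bins of a single size and pack the rest by Next Fit. The rest has total size less than $J$ and consists of items of size at most $1/(2J)$, so Next Fit closes at most $2J$ bins, each with unused space less than $1/(2J)$.

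The remaining offline bins could now be filled with items of size $1$, each of which needs an empty online bin. Hence, after every round, the nonempty online bins have total unused space at most $K+2$. In particular, at most $2(K+2)$ of them are less than half full, and at most $(K+2)G$ are not full.

A full bin contains a single size, because $\sum_ja_j/j=1$ forces each $j$ to divide $a_j$. After $R$ rounds there are therefore $R/j-O(1)$ full bins of items $1/j$, where the constant does not depend on $R$ or $m$. Each such bin received at most one item per round. So it was nonempty and less than half full after at least $(j-1)/2\ge j/3$ rounds. Summing over bins and rounds gives $JR/3-O(1)\le2(K+2)R$, which is false for large $R$.
\end{proof}

\section{Conclusion}

Once a constant number of bins is disregarded, online bin stretching with many bins has a single optimal value $v^\infty$, and finite linear programs converge to it from below. Every smaller value has a lower bound proof that consists of weights on a tree of inputs and is checked against one bin. Online makespan minimization has a limiting value in the same sense. Two questions remain open: whether $v_m$ converges to $v^\infty$, and whether $v^\infty$ can also be approximated from above by finite computations.

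\end{document}
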